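# Minimax rates for multivariate receiver operating characteristic curves: smoothness thresholds and the cost of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate receiver operating characteristic (ROC) curve can be defined by scoring each subject with the joint survival function of the controls. We find the minimax rates for estimating this curve from $n_1$ controls and $n_2$ cases. We assume that the likelihood ratio is bounded and that the control density lies in a sufficiently large Hölder ball of order $s$ on $[0,1]^d$, $d\ge2$. The parametric rate for the mean integrated squared error is attainable for the false and true positive rates exactly when $s>d-2$, and for the curve exactly when $s>2d-3$. No finite $s$ gives the parametric rate for the Youden index. For $d\ge3$ and densities bounded by a fixed $M\ge12$, the minimax error for this index is of order $\min\{1,\,n_1^{-1/(2d)}+\sqrt d\,n_1^{-1/d}\}+n_2^{-1/2}$, with constants free of $d$. Hence $d^{d/2}e^{O(d)}$ controls are necessary and sufficient for a fixed small error. The upper bounds rest on sharp anti-concentration inequalities for the multivariate probability integral transform.

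*AMS subject classifications:* primary 62G05; secondary 62C20, 62H12

*Keywords:* Anti-concentration; Kendall distribution function; Minimax lower bound; ROC curve; Youden index

## 1. Introduction

When a diagnosis rests on several continuous markers, they must be combined into one score before a receiver operating characteristic (ROC) curve can be drawn. Let $X_1$ and $X_2$ be $d$-variate random vectors with laws $P_1$ (controls) and $P_2$ (cases). Let $\bar F(x)=\mathbb P(X_1>x)$, where inequalities between vectors are componentwise. Duong (2016, Eq. (5)) proposed the scores $Y_j=\bar F(X_j)$, $j=1,2$. Their distribution functions $F_{Y_1}$ and $F_{Y_2}$ are the false and true positive rates. The ROC curve $R$, the area under it and its Youden index are given by
$$R(F_{Y_1}(z))=F_{Y_2}(z),\qquad \mathrm{AUC}=\int_0^1R(u)\,du,\qquad \mathrm{YI}=\sup_{0<u<1}\{R(u)-u\}.$$

Since $\bar F$ can be estimated at the root-$n$ rate in every dimension, this construction appears to escape the curse of dimensionality. For kernel estimators of $F_{Y_1}$ and $F_{Y_2}$, Duong (2016, Theorems 5–7) reports mean integrated squared errors (MISE) of parametric order for every $d$. These results assume that the scores have bounded, smooth densities. That assumption is hard to read off from $P_1$. It fails even for independent markers, where $Y_1$ has density $\{\log(1/z)\}^{d-1}/(d-1)!$.

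The function $F_{Y_1}$ is the Kendall distribution function of $-X_1$, whose estimation goes back to Genest and Rivest (1993). Root-$n$ limit theorems were obtained by Barbe, Genest, Ghoudi and Rémillard (1996) and by van der Vaart and Wellner (2007). They too assume a continuous score density, together with continuity of certain conditional laws. We know of no earlier minimax rates, for $F_{Y_1}$ or for $R$, under smoothness conditions on the density of the observations.

Our aim is to determine how far the parametric rate extends under such conditions, and what replaces it when it fails. Section 2 finds how concentrated the score can be. Section 3 gives the minimax rates, first for fixed $d$ and then uniformly in $d$. It also shows that bandwidths of the usual order $n^{-1/3}$ miss the minimax rate for the false positive rate. Section 4 describes the least favourable distributions, and Section 5 is a discussion. Proofs are in the Appendix.

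## 2. Distribution of the survival function score

Strictly increasing continuous transformations of the individual markers do not change $Y_1$ or $Y_2$, so we work on the unit cube. Let $d\ge2$, $s\ge0$, $M\ge1$ and $\Lambda>1$. We use two assumptions.

**(A1)** $P_1$ has a density $f\le M$ on $[0,1]^d$. If $s>0$, put $k=\lceil s\rceil-1$. Then the partial derivatives of $f$ up to order $k$ are bounded by $M$, and those of order $k$ are $(s-k)$-Hölder on the cube with constant $M$.

**(A2)** $P_2(A)\le\Lambda P_1(A)$ for every Borel set $A$.

The density $f$ need not vanish on the boundary, so it may be a copula density. A finite mixture of non-degenerate normal laws satisfies (A1) for every $s$, with some $M$, after each marker is transformed by $\frac12+\frac1\pi\arctan$. Write $|B|$ for Lebesgue measure, and put
$$\alpha=\frac{s+1}{s+d}<1 .$$

**Theorem 1.** *Suppose that (A1) holds. There is a constant $C=C(d,s,M)$ such that, for every Borel set $B\subset[0,1]$,*
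$$\mathbb P(Y_1\in B)\le C|B|^{\alpha}.$$

For large $M$ the exponent cannot be improved; see Example 1 in Section 4. For intervals $B$, the conclusion is a margin condition of the kind assumed by Mammen and Tsybakov (1999). Here it holds automatically, and its validity for all Borel sets is what yields exact rates in integrated norms. In particular $F_{Y_1}$ is continuous. Under (A2) it follows that $R$ is well defined on $[0,1]$, non-decreasing and $\Lambda$-Lipschitz.

For bounded densities we can follow the dependence on the dimension.

**Theorem 2.** *Suppose that (A1) holds with $s=0$. There is an absolute constant $C$ such that the following hold for all $d\ge2$ and all Borel sets $B$.*

*(i)* $\mathbb P(Y_1\in B)\le CM\sqrt d\,|B|^{1/d}$.

*(ii) If $B\subset[t,1]$ with $0<t\le1$, then* $\mathbb P(Y_1\in B)\le CM\{d^{-1/2}(|B|/t)^{1/d}+d^2|B|/t\}$.

*(iii) If $0\le\epsilon\le d^{-d}$, then* $\mathbb P(\sqrt{Y_1+\epsilon}\in B)\le CM\{|B|^{1/d}+\sqrt d\,|B|^{2/d}\}$.

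Part (i) is an inequality of Sperner type. Its proof passes successively through the mixed partial derivatives of the score, as in the sublevel set estimates of Carbery, Christ and Wright (1999). It also uses diagonal chains of cells, as in the study of weak antichains by Engel, Mitsis, Pelekis and Reiher (2020). Related results are the continuous Sperner theorem of Mitsis, Pelekis and Vlasák (2019), and the supersaturation theorems for grids of Noel, Scott and Sudakov (2018) and Falgas-Ravry, Räty and Tomon (2023).

Part (ii) is the main new ingredient. It shows that the factor $\sqrt d$ in (i) can be approached only at very low levels of the score, where $\bar F$ is estimated with very small variance. Part (iii) combines the two bounds on the scale that stabilises this variance.

## 3. Receiver operating characteristic curves

We observe independent samples $X_{j,1},\dots,X_{j,n_j}$ from $P_j$, $j=1,2$. For a function $T$ on $[0,1]$ determined by $(P_1,P_2)$, and for $1\le p\le\infty$, the minimax risk is
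$$\mathcal R_p(T)=\inf_{\hat T}\ \sup_{(P_1,P_2)}\ \big(\mathbb E\|\hat T-T\|_p^2\big)^{1/2}.$$
The infimum is over all estimators, and the supremum is over all pairs satisfying (A1)–(A2). Thus $\mathcal R_2(T)^2$ is the minimax MISE. For a scalar parameter we use the absolute error and write $\mathcal R(T)$.

The upper bounds use the estimators of Duong (2016, Eq. (6)). Let $\hat{\bar F}$ be the survival function of the kernel density estimator of the controls, with bandwidth matrix $\mathbf H$. Its kernel $K$ is a probability density with finite first moment. Let $L$ be a univariate probability density with distribution function $\mathcal L$, and put
$$\hat F_{Y_j}(z)=\frac1{n_j}\sum_{i=1}^{n_j}\mathcal L\Big(\frac{z-\hat{\bar F}(X_{j,i})}{h}\Big),\qquad \hat R=\hat F_{Y_2}\circ\hat F_{Y_1}^{-1},\tag{1}$$
where $G^{-1}(u)=\inf\{z:G(z)\ge u\}$. The choice $\mathbf H=0$, $h=0$ stands for the empirical versions. The AUC and YI are estimated by those of $\hat R$.

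For $\gamma>0$ define
$$r_p(n,\gamma)=\begin{cases}n^{-1/2},&\gamma>1,\\ n^{-1/2}(\log n)^{1/p},&\gamma=1,\\ n^{-\gamma/2},&\gamma<1.\end{cases}$$

**Theorem 3.** *Let $d\ge2$, $s\ge0$, $\Lambda>1$ and $1\le p\le\infty$, and let $M$ be at least a constant $M_0(d,s)$. For all $n_1\ge2$ and $n_2\ge1$,*
$$\begin{aligned}\mathcal R_p(F_{Y_1})&\asymp r_p(n_1,\alpha+1/p),\\ \mathcal R_p(F_{Y_2})&\asymp r_p(n_1,\alpha+1/p)+n_2^{-1/2},\\ \mathcal R_p(R)&\asymp r_p(n_1,\alpha+\alpha/p)+n_2^{-1/2}.\end{aligned}$$
*Moreover $\mathcal R(\mathrm{AUC})\asymp\mathcal R_1(R)$ and $\mathcal R(\mathrm{YI})\asymp\mathcal R_\infty(R)$. The implied constants depend only on $d,s,M,\Lambda,p$. The estimators (1) attain all these rates whenever $L$ is supported in $[-1,1]$ and $\operatorname{tr}\mathbf H+h^2=O(n_1^{-1})$.*

Table 1 displays the main cases. With three markers and $s=2$, for instance, both coordinates of the curve have minimax MISE of order $n^{-1}$. The curve itself has $n^{-9/10}$, and the Youden index has mean squared error (MSE) of order $n^{-3/5}$.

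**Table 1.** Orders of the minimax squared errors in Theorem 3 when $n_1=n_2=n$.

| Criterion | Order $n^{-1}$ exactly when | At the threshold | Below the threshold |
|---|---|---|---|
| MISE of $F_{Y_1}$ or $F_{Y_2}$ | $s>d-2$ | $n^{-1}\log n$ | $n^{-1/2-\alpha}$ |
| MISE of $R$ | $s>2d-3$ | $n^{-1}\log n$ | $n^{-3\alpha/2}$ |
| MSE of AUC | $s>d-2$ | $n^{-1}\log^2n$ | $n^{-2\alpha}$ |
| MSE of YI | never | not applicable | $n^{-\alpha}$ for all $s$ |

The next theorem determines the risk jointly in the sample sizes and the dimension. Put
$$\omega=\min\{1,\ n_1^{-1/(2d)}+\sqrt d\,n_1^{-1/d}\}.$$

**Theorem 4.** *Let $s=0$, $M\ge12$ and $\Lambda>1$. For all $d\ge3$, $n_1,n_2\ge1$ and $1\le p\le\infty$,*
$$\mathcal R_p(R)\asymp\omega^{1+1/p}+n_2^{-1/2},\qquad \mathcal R(\mathrm{AUC})\asymp\omega^2+n_2^{-1/2},\qquad \mathcal R(\mathrm{YI})\asymp\omega+n_2^{-1/2}.$$
*The implied constants depend only on $M$ and $\Lambda$. The empirical estimators attain these bounds.*

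In this setting, let $\varepsilon$ be small and let $n_2$ be a large multiple of $\varepsilon^{-2}$. The least number of controls that gives risk at most $\varepsilon$ satisfies
$$n_1^{1/d}\asymp\varepsilon^{-2}+\sqrt d\,\varepsilon^{-1}\quad\text{for YI},\qquad n_1^{1/d}\asymp\varepsilon^{-1}+\sqrt{d/\varepsilon}\quad\text{for AUC}.$$
For fixed $\varepsilon$ this is $d^{d/2}e^{O(d)}$, which grows faster than exponentially. By contrast, $O(d/\varepsilon^2)$ controls suffice to estimate $\bar F$ uniformly to within $\varepsilon$.

Finally we consider the bandwidth $h$. For univariate ROC curves, smoothing at order $n^{-1/3}$ gives a second order gain (Lloyd & Yong, 1999). Duong (2016, Eq. (8)) obtains the same order of bandwidth for multivariate data. Without his conditions on the scores, it can cause a first order loss.

**Theorem 5.** *Let $d\ge2$, $s\ge0$ and $M\ge M_0(d,s)$, and let $L$ be bounded, symmetric and unimodal. There are a law $P_1$ satisfying (A1) and constants $c,h_0>0$ such that*
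$$\|\hat F_{Y_1}-F_{Y_1}\|_p\ge c\,h^{\alpha+1/p}$$
*for every sample, every $\mathbf H$, every $0<h\le h_0$ and every $1\le p\le\infty$.*

When $n_1=n_2=n$ and $h\asymp n^{-1/3}$, the integrated squared error is therefore at least of order $n^{-(1+2\alpha)/3}$. For every finite $s$ this exceeds the minimax MISE by a power of $n$.

## 4. Least favourable distributions

Here and in the Appendix we reflect the cube by $x\mapsto\mathbf 1-x$, where $\mathbf 1$ is the vector of ones. The score then becomes the distribution function $F$ of $P_1$.

The rates slower than parametric all come from one construction. Consider the boxes
$$Q_k=\Big[\frac{k-1}3,\frac k3\Big]\times\Big[1-\frac k3,\,1-\frac{k-1}3\Big]\times[0,1]^{d-2},\qquad k=1,2,3 .$$
Interior points of different boxes are incomparable, so the score in a box depends only on the mass in that box. For a function $g\ge0$ on the cube, let $g^{(k)}$ be the density of the image of $g\,dx$ under the increasing coordinatewise affine map onto $Q_k$.

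Let $\sigma\ge0$ have integral $1/8$, let $\varphi$ be a probability density, and let $\varphi_*$ be a product probability density. For $t\in[0,1/8]$ put $\kappa=3/4-2t\ge1/2$ and $a=\min(\Lambda-1,1/2)$. The controls have density
$$f_\theta=\{\sigma+(t+\theta)\varphi\}^{(1)}+\{\sigma+t\varphi\}^{(2)}+(\kappa-\theta)\varphi_*^{(3)},\tag{2}$$
and the cases, whatever the value of $\theta$, have density
$$f_0-a\sigma^{(1)}+a\sigma^{(2)}.\tag{3}$$
Condition (A2) holds for $0\le\theta\le\theta_0:=\min\{1/8,(1-\Lambda^{-1})/2\}$.

At $\theta=0$ the two copies of $\sigma$ receive the same scores, and the ROC curve is the diagonal. A small extra mass $\theta$ raises the scores of the first copy. If much of $\sigma$ has nearly equal scores, this reverses the ranking of many pairs of subjects. To arrange this we place $\sigma$ on one side of the hyperplane $\ell(x)=0$, where $\ell(x)=\sum_i(x_i-1/2)$.

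**Example 1 (fixed $d$ and $s$).** Let $t=1/8$, and let $\varphi=\varphi_*$ be a $C^\infty$ product density with compact support in $(0,1/4)^d$. Let $\sigma$ be a constant multiple of $\zeta\,\ell^s\,1\{\ell>0\}$. Here $\zeta\ge0$ is $C^\infty$, has compact support in $(1/4,3/4)^d$, and equals one near the centre of the cube. Then all $f_\theta$ satisfy (A1) once $M\ge M_0(d,s)$.

In the other two examples $d\ge3$ and $\varphi_*\equiv1$. The measure $\sigma\,dx$ is the image of $\frac14 1\{\ell(y)>0\}\,dy$ on the cube under
$$x=d^{-1}\mathbf 1+(1-d^{-1})y.\tag{4}$$
Thus $\sigma\le\frac14(1-1/d)^{-d}\le1$.

**Example 2 ($n_1\ge d^d$).** Let $\varphi$ be uniform on $[0,1/d]^d$, $t=d^{-d}$ and $\theta=\frac14\sqrt{t/n_1}$.

**Example 3 ($n_1<d^d$).** Let $\varphi$ be uniform on $[0,n_1^{-1/d}]^d$, $t=0$ and $\theta=1/(4n_1)$.

Each box has volume $1/9$, so in both examples $f_0$ and $f_\theta$ are bounded by $9\cdot\frac54<12$.

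## 5. Discussion

Ranking subjects by a joint survival function can be much harder than estimating that function. Under (A1)–(A2) the whole extra cost falls on the control sample, since the cases always contribute $n_2^{-1/2}$. The lower bounds for the curve already apply to distinguishing it from the diagonal.

The least favourable densities vanish on open sets, and our lower bounds make no claim about densities bounded away from zero. The lower bounds in Theorem 4 persist if $M$ grows with $d$, but the upper bounds are uniform only for fixed $M$. Theorem 5 concerns the false positive rate. Whether a data-based selector can keep the second order gain for regular scores while attaining the rates of Theorem 3 remains open.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

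### A.1. Proofs for Section 2

Fix a Borel version of $f$. Enlarging $B$ if necessary, we may assume $b=|B|>0$. With $A_\lambda=\{x:F(x)\in B,\ f(x)>\lambda\}$,
$$\mathbb P(Y_1\in B)=\int_0^M|A_\lambda|\,d\lambda.\tag{A.1}$$
Let $F_i(x)$ be the integral of $f(y)$ over $y_l\le x_l$, $l\ne i$, with $y_i=x_i$. It is non-decreasing in every coordinate except possibly the $i$th. On each line parallel to the $i$th axis, $F$ is non-decreasing and absolutely continuous with derivative $F_i$. Hence
$$\int_0^1 1\{F(x)\in B\}\,F_i(x)\,dx_i\le b.\tag{A.2}$$

For a non-empty set $J$ of coordinates, call a Borel set $E\subset[0,1]^d$ *$(J,\beta)$-thin* if
$$|\{y_J\le x_J:(y_J,x_{J^c})\in E\}|\le\beta^{\#J}\qquad\text{for every }x\in E .$$
Borel subsets of thin sets are thin. The proofs of Theorems 1 and 2 use two lemmas on such sets.

**Lemma 1.** *Let $J_1,\dots,J_m$ partition $\{1,\dots,d\}$ into non-empty sets, with $J_1=\{1\}$, and let $\beta=(b/\lambda)^{1/d}$. Then $A_\lambda=E_1\cup\dots\cup E_m$, where $E_k$ is $(J_k,\beta)$-thin.*

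**Proof of Lemma 1.** Let $g_k(x)$ be the integral of $f(y)$ over $y_i\le x_i$, $i\notin J_1\cup\dots\cup J_k$, with the other coordinates held at $x_i$. Then $g_0=F$, $g_1=F_1$, $g_m=f$, and $g_{k-1}(x)$ is the integral of $g_k$ over $y_{J_k}\le x_{J_k}$.

Put $\delta_k=b\beta^{-\#(J_1\cup\dots\cup J_k)}$, so that $\delta_m=\lambda$. Let $U_0=\{F\in B\}$, and let $U_k=\{g_k\le\delta_k\}$ for $k\ge1$. The sets $E_k=A_\lambda\cap(U_{k-1}\setminus U_k)$ cover $A_\lambda=U_0\setminus U_m$.

By (A.2), the sections of $E_1$ in the first direction have measure at most $b/\delta_1=\beta$. For $k\ge2$ and $x\in E_k$, Markov's inequality bounds the measure in the definition of thinness by $g_{k-1}(x)/\delta_k\le\delta_{k-1}/\delta_k=\beta^{\#J_k}$. □

**Lemma 2.** *A $(J,\beta)$-thin set $E$ satisfies $|E|\le6\sqrt{\#J}\,\beta$.*

**Proof of Lemma 2.** By Fubini's theorem we may assume that $E\subset[0,1]^k$ and $J=\{1,\dots,k\}$. Put $\gamma=k^{1/k}\beta$. The claim is trivial if $\gamma\ge1$. Otherwise let $N=\lfloor1/\gamma\rfloor$, and divide $[0,1]$ into consecutive intervals of lengths
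$$w_i=\frac2{N+1}\sin^2\frac{\pi i}{N+1},\qquad i=1,\dots,N .$$
These satisfy $\sum_iw_i=1$ and $\sum_{i<N}\sqrt{w_iw_{i+1}}=\cos\{\pi/(N+1)\}$.

The volumes of the product cells define a probability measure $w$ on $\mathbb Z^k$. Its Hellinger affinity with its translate by $\mathbf 1$ is $\cos^k\{\pi/(N+1)\}$. The total variation distance between the two is therefore at most
$$\big[1-\cos^{2k}\{\pi/(N+1)\}\big]^{1/2}\le\frac{\pi\sqrt k}{N+1}\le\pi\sqrt k\,\gamma .$$

The cells lie on at most $kN^{k-1}$ diagonals $\mathbf i+\mathbb Z\mathbf 1$. On each diagonal that meets $E$, select the highest cell that meets $E$. Let $H$ be the set of selected indices. The set $U=H+\{0,1,2,\dots\}\mathbf 1$ is the disjoint union of $H$ and $U+\mathbf 1$. So the selected cells have total volume
$$w(H)=w(U)-w(U+\mathbf 1)\le\pi\sqrt k\,\gamma .$$
On a given diagonal, all lower cells lie below one point of $E$. Together they contain a part of $E$ of measure at most $\beta^k$. Hence
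$$|E|\le\pi\sqrt k\,\gamma+kN^{k-1}\beta^k\le(\pi\sqrt k+1)k^{1/k}\beta\le6\sqrt k\,\beta,$$
because $k^{1/k}\le3^{1/3}$. □

Applying the lemmas with $J_2=\{2,\dots,d\}$ gives
$$|A_\lambda|\le12\sqrt d\,(b/\lambda)^{1/d}.\tag{A.3}$$

**Proof of Theorem 1.** For $s=0$, insert (A.3) in (A.1). Let $s>0$. We may assume $b\le1/2$.

Fix $x$ in the open cube and $0<r\le1$, and let $Q=\prod_{i\ge2}[x_i-\min(r,x_i),\,x_i]$. Let $q$ be the Taylor polynomial of degree $\lceil s\rceil-1$ of $f(x_1,\cdot)$ at the vertex $(x_2,\dots,x_d)$ of $Q$. Then $|f(x_1,\cdot)-q|\le Cr^s$ on $Q$. Rescale $Q$ to the unit cube, and use the equivalence of norms on polynomials of bounded degree. Since $f\ge0$, this gives
$$f(x)\le\frac C{|Q|}\int_Q|q|\le\frac C{|Q|}\int_Qf(x_1,\cdot)+Cr^s\le\frac{C\,F_1(x)}{|Q|}+Cr^s .$$

For $\lambda\le M$ choose $r=c\lambda^{1/s}$ with $c$ small. Then $f(x)>\lambda$ implies $F_1(x)\ge c\lambda\prod_{i\ge2}\min(r,x_i)$. By (A.2), the section of $A_\lambda$ at $(x_2,\dots,x_d)$ has measure at most $Cb/\{\lambda\prod_{i\ge2}\min(r,x_i)\}$. We use this when $x_2,\dots,x_d\ge b$, and the trivial bound otherwise. Since $\int_b^1dx/\min(r,x)\le1/r+\log(1/b)$,
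$$|A_\lambda|\le db+Cb\lambda^{-1}\{\lambda^{-(d-1)/s}+\log^{d-1}(1/b)\}.$$

In (A.1), use this bound above $\lambda_0=b^{s/(s+d)}$ and (A.3) below it. The result is
$$\mathbb P(Y_1\in B)\le Cb^{1/d}\lambda_0^{1-1/d}+Cb\lambda_0^{-(d-1)/s}+Cb\log^d(1/b)\le Cb^\alpha .\qquad\square$$

**Proof of Theorem 2.** (i) Insert (A.3) in (A.1), and use $\int_0^M\lambda^{-1/d}d\lambda\le2M^{1-1/d}$.

(ii) Let $\delta=t/(2d)$, $N_i=\{F_i>\delta\}$ and $A'=A_\lambda\setminus\bigcup_iN_i$. By (A.2),
$$|A_\lambda\setminus A'|\le db/\delta=2d^2b/t.\tag{A.4}$$
Write $x^{i,v}$ for $x$ with its $i$th coordinate replaced by $v$, and put
$$T_i(x)=|\{v\in[0,x_i]:x^{i,v}\in N_i\}|\le1 .$$
For each $i$, the points $y\le x$ with $x^{i,y_i}\notin N_i$ have $P_1$-mass
$$\int_0^{x_i}F_i(x^{i,v})\,1\{x^{i,v}\notin N_i\}\,dv\le\delta .$$
The remaining points $y\le x$ form a product set of volume $\prod_iT_i(x)$. Hence $F(x)\le t/2+M\prod_iT_i(x)$. On $A'$ we have $F\ge t$, so the inequality of arithmetic and geometric means gives
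$$\sum_iT_i(x)\ge Z:=d\{t/(2M)\}^{1/d},\qquad x\in A'.\tag{A.5}$$

We claim that every $(J,\beta)$-thin set $E\subset A'$ satisfies
$$\int_E\sum_{i\notin J}T_i(x)\,dx\le6\sqrt d\,\beta.\tag{A.6}$$
For $v\in[0,1]$ and $i\notin J$, let
$$E_{i,v}=\{x\in N_i:\ x_i\le v,\ x^{i,v}\in E\}.$$
By Fubini's theorem, $\int_0^1|E_{i,v}|\,dv=\int_ET_i$.

Suppose that $x\in E_{i,v}$ and $y\in E_{l,v}$, with $y_J\le x_J$ and $y_{J^c}=x_{J^c}$. If $l\ne i$, then $y\le x^{i,v}$ and these two points have the same $l$th coordinate. Since $y\in N_l$, the monotonicity of $F_l$ gives $x^{i,v}\in N_l$. This contradicts $x^{i,v}\in A'$, so $l=i$.

Taking $y=x$ shows that the sets $E_{i,v}$, $i\notin J$, are disjoint. Moreover every such $y$ satisfies $y^{i,v}\in E$. Thinness of $E$ at the point $x^{i,v}$ therefore shows that $\bigcup_{i\notin J}E_{i,v}$ is $(J,\beta)$-thin. Lemma 2 gives $\sum_{i\notin J}|E_{i,v}|\le6\sqrt d\,\beta$, and integration over $v$ proves (A.6).

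Now let $\beta=(b/\lambda)^{1/d}$, and suppose first that $Z\ge9$. Take $J_1=\{1\}$, and assign each other coordinate to $J_2$ or $J_3$ by an independent fair coin. Discard an empty block. For $x\in A'$, (A.5) gives $S:=\sum_{i\ge2}T_i(x)\ge Z-1\ge8$. The sum $\sum_{i\in J_2}T_i(x)$ has mean $S/2$ and variance at most $S/4$. By Chebyshev's inequality, with probability at least $1/2$ the sums over $J_2$ and $J_3$ are both at least $S/4\ge Z/5$. In that event $\sum_{i\notin J_k}T_i(x)\ge Z/5$ for $k=1,2,3$.

Apply (A.6) to the sets $E_k\cap A'$ from Lemma 1, add the inequalities, and average over the coins. This gives $(Z/10)|A'|\le18\sqrt d\,\beta$. If $Z<9$, the same inequality follows from (A.3). Together with (A.4),
$$|A_\lambda|\le180\,d^{-1/2}\Big(\frac{2Mb}{\lambda t}\Big)^{1/d}+\frac{2d^2b}t .$$
Now (ii) follows from (A.1).

(iii) Let $B'=\{y\in[0,1]:\sqrt{y+\epsilon}\in B\}$. For $T\ge\epsilon$ we have $|B'\cap[0,T]|\le3\sqrt T\,b$. Put $\tau_0=\max(1/d,\,4b^{2/d})$ and $\tau_k=2^k\tau_0$, and note that $\tau_0^d\ge\epsilon$. By (i),
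$$\mathbb P(Y_1\in B'\cap[0,\tau_0^d])\le CM\sqrt{d\tau_0}\,b^{1/d}\le CM(b^{1/d}+\sqrt d\,b^{2/d}).$$

For $k\ge0$ let $B_k=B'\cap(\tau_k^d,\tau_{k+1}^d]$ and $\xi_k=b^{1/d}(2/\tau_k)^{1/2}$. Then $|B_k|/\tau_k^d\le3\xi_k^d$. Since $\xi_k\le2^{-1/2}$, we also have $d^2\xi_k^d\le Cd^{-1/2}\xi_k$. By (ii) and $d\tau_k\ge2^k$,
$$\mathbb P(Y_1\in B_k)\le CMd^{-1/2}\xi_k\le CM\,2^{-k/2}b^{1/d}.$$
Summing over $k$ completes the proof. □

### A.2. Proofs for Section 3

We use three standard results.

(a) The Kolmogorov distance $e$ between a univariate distribution function and its empirical version from $n$ observations satisfies $\mathbb P(e>x)\le2\exp(-2nx^2)$ (Massart, 1990). Hence $\mathbb Ee^2\le1/n$.

(b) There is an absolute constant $C$ with the following property. For $\nu,\eta\in(0,1/2]$, with probability at least $1-\eta$, the empirical version $F_n$ of a $d$-variate distribution function satisfies
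$$|F_n(x)-F(x)|\le C\Big\{\frac{d\log(1/\nu)+\log(1/\eta)}{n\nu}\Big\}^{1/2}\{F_n(x)+F(x)+\nu\}\quad\text{for all }x .$$
This is the bound of Li, Long and Srinivasan (2001) for the class of orthants, open or closed, which has Vapnik–Chervonenkis dimension $d$. Taking $\nu=1/2$ gives $\mathbb E\|F_n-F\|_\infty^2\le Cd/n$.

(c) Suppose that two admissible pairs $(P_1,P_2)$ give laws of the data at total variation distance at most $1/2$. Then the minimax risk is at least a quarter of the distance between the two parameter values. This is Le Cam's two-point bound; see Tsybakov (2009, Chapter 2).

Lemma 3 below gives the upper bounds and Lemma 4 the lower bounds.

**Lemma 3.** *Suppose that (A1)–(A2) hold. Let $\psi$ be continuous and strictly increasing, and let $G_j$ be the distribution function of $\psi(Y_j)$. Suppose that distribution functions $\hat G_1,\hat G_2$ satisfy, for some $\Delta>0$ and $e_1,e_2\ge0$,*
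$$G_j(v-\Delta)-e_j\le\hat G_j(v)\le G_j(v+\Delta)+e_j\qquad\text{for all }v.$$
*Let $m=(m_1,m_2,\dots)$ list the probabilities $G_1((k+1)\Delta)-G_1(k\Delta)$, $k\in\mathbb Z$, in decreasing order. Then, for $1\le p\le\infty$ and with function norms taken on $[0,1]$,*
$$\|\hat G_j-G_j\|_p\le e_j+5\Lambda\Delta^{1/p}\|m\|_{p},\qquad \|\hat G_2\circ\hat G_1^{-1}-R\|_p\le e_2+\Lambda e_1+50\Lambda\|m\|_{p+1}^{1+1/p}.$$

**Proof of Lemma 3.** Let $w(v)=G_1(v+2\Delta)-G_1(v-2\Delta)$. On each grid interval, $w$ is at most the total probability of the five grid intervals centred on it. Therefore
$$\|w\|_{L^p(dv)}\le5\Delta^{1/p}\|m\|_p,\qquad \|w\|_{L^p(dG_1)}\le25\|m\|_{p+1}^{1+1/p}.$$
The first claim follows because $|\hat G_j-G_j|\le e_j+\Lambda w$.

Let $W=w\circ G_1^{-1}$ on $(0,1)$ and $W=0$ elsewhere, so that $\|W\|_p=\|w\|_{L^p(dG_1)}$. Fix $u\in(0,1)$ and put $\hat v=\hat G_1^{-1}(u)$. Since $G_1$ is continuous,
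$$G_1(\hat v-\Delta)\le u+e_1,\qquad G_1(\hat v+\Delta)\ge u-e_1 .$$
Exclude the countably many $u$ for which $G_1$ equals $u+e_1$ on a non-degenerate interval. Then $\hat v-\Delta\le G_1^{-1}(u+e_1)$ if $u+e_1<1$, and $\hat v+\Delta\ge G_1^{-1}(u-e_1)$ if $u-e_1>0$. In all cases,
$$u-e_1-W(u-e_1)\le G_1(\hat v-\Delta)\le G_1(\hat v+\Delta)\le u+e_1+W(u+e_1).$$
Since $G_2=R\circ G_1$, and $R$ is non-decreasing and $\Lambda$-Lipschitz,
$$|\hat G_2(\hat v)-R(u)|\le e_2+\Lambda\{e_1+W(u+e_1)+W(u-e_1)\}.$$
Taking norms proves the second claim. For $p=\infty$ the essential supremum equals the supremum over $(0,1)$, because the estimator is monotone and $R$ is continuous. □

For the family (2)–(3), write $\Sigma(x)=\int_{[0,x]}\sigma$, $\Phi(x)=\int_{[0,x]}\varphi$ and $S=\Sigma+t\Phi$. Let $\mu$ be the image of $\sigma\,dx$ under $S$, and put
$$D_\theta(z)=\int\sigma(x)\,1\{S(x)\le z<S(x)+\theta\Phi(x)\}\,dx .$$
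A superscript $\theta$ marks parameters computed with control density $f_\theta$.

**Lemma 4.** *Let $0\le\theta\le\theta_0$ and $1\le p\le\infty$. Then $R^0(u)=u$, and*
$$\|F^\theta_{Y_j}-F^0_{Y_j}\|_p\ge\tfrac12\|D_\theta\|_p-4\theta,\qquad \|R^\theta-R^0\|_p\ge a\|D_\theta\|_{L^p(\mu)}-\theta .$$
*The second lower bound also holds for $\mathrm{AUC}^\theta-\mathrm{AUC}^0$ with $p=1$, and for $\mathrm{YI}^\theta-\mathrm{YI}^0$ with $p=\infty$. If $\theta\le\frac14\max(\sqrt{t/n_1},\,1/n_1)$, the two laws of the data are at total variation distance at most $1/2$.*

**Proof of Lemma 4.** In the rescaled coordinates of each box, the score is $S+\theta\Phi$ on $Q_1$ and $S$ on $Q_2$. On $Q_3$ it is distributed as $(\kappa-\theta)U$, where $U$ is a product of $d$ independent uniform variables.

The difference between (3) and (2) is $a(\sigma^{(2)}-\sigma^{(1)})+\theta(\varphi_*^{(3)}-\varphi^{(1)})$. Hence
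$$\big|R^\theta(F_{Y_1}^\theta(z))-F_{Y_1}^\theta(z)-aD_\theta(z)\big|\le\theta\qquad\text{for all }z .$$
Under $f_\theta$ the variable $F^\theta_{Y_1}(Y_1)$ is uniform. The law of $Y_1$ is at least $\mu$ as a measure, because of the term $\sigma^{(2)}$. Since $D_\theta\ge0$, the claims about $R$, AUC and YI follow.

For $F_{Y_j}$, first keep the law of $X_j$ at its value for $\theta=0$, and change only the score. The box $Q_1$ then contributes at least $(1-a)D_\theta\ge D_\theta/2$ to $F^0_{Y_j}-F^\theta_{Y_j}$, and $Q_2$ contributes nothing. The density of $\log U$ is at most one, so $Q_3$ contributes at least $-\log\{\kappa/(\kappa-\theta)\}\ge-3\theta$. Changing the law of $X_1$ costs at most a further $\theta$. Thus $F^0_{Y_j}-F^\theta_{Y_j}\ge D_\theta/2-4\theta$.

The law of the cases does not depend on $\theta$. For one control, the total variation distance is at most $\theta$. If $t>0$, the $\chi^2$ divergence is at most $\theta^2/t+\theta^2/\kappa\le2\theta^2/t$. For $n_1$ controls, the total variation distance is therefore at most $n_1\theta$, and also at most $\frac12\{\exp(2n_1\theta^2/t)-1\}^{1/2}$. This gives the last claim. □

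**Proof of Theorem 3.** *Upper bounds.* Let $\hat F$ be the estimated score, and put
$$\Delta=\|\hat F-F\|_\infty+h+n_1^{-1/2}.$$
The function $F$ is Lipschitz on $\mathbb R^d$, so $\|\hat F-F\|_\infty\le\|F_{n_1}-F\|_\infty+C(\operatorname{tr}\mathbf H)^{1/2}$. By (b), $\mathbb E\Delta^2\le C/n_1$.

Let $e_j$ be the Kolmogorov distance between $F_{Y_j}$ and the empirical distribution function of the true scores $F(X_{j,i})$. By (a), $\mathbb Ee_j^2\le1/n_j$. Since $L$ is supported in $[-1,1]$, Lemma 3 applies with $\psi$ the identity and $\hat G_j=\hat F_{Y_j}$.

Apply Theorem 1 to the union of the $i$ most probable grid intervals. This gives $m_i\le C\Delta^\alpha i^{\alpha-1}$. At most $\lceil1/\Delta\rceil$ of the $m_i$ are non-zero. So, for $\Delta\le1/2$ and $1\le q\le\infty$,
$$\|m\|_q\le C\times\begin{cases}\Delta^{1-1/q},&q(1-\alpha)<1,\\ \Delta^\alpha\log^{1/q}(1/\Delta),&q(1-\alpha)=1,\\ \Delta^\alpha,&q(1-\alpha)>1.\end{cases}$$
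Take $q=p$ and $q=p+1$. The last terms in the two bounds of Lemma 3 are then at most $Cr_p(\Delta^{-2},\gamma)$, with $\gamma=\alpha+1/p$ and $\gamma=\alpha+\alpha/p$ respectively.

The ratio $r_p(\Delta^{-2},\gamma)/\Delta$ is non-increasing in $\Delta$, and $\Delta\ge n_1^{-1/2}$. So these terms are at most $Cr_p(n_1,\gamma)\sqrt{n_1}\,\Delta$. The same quantity bounds the whole error when $\Delta>1/2$, because the error never exceeds one. Taking second moments gives the upper bounds. The errors for AUC and YI are at most $\|\hat R-R\|_1$ and $\|\hat R-R\|_\infty$.

*Parametric lower bounds.* Let $\varphi_-$ and $\varphi_+$ be $C^\infty$ product densities with compact supports in $(0,1/2)^d$ and $(1/2,1)^d$. Give the controls density $w\varphi_-+(1-w)\varphi_+$ and the cases density $v\varphi_-+(1-v)\varphi_+$. Conditions (A1)–(A2) hold for $(w,v)$ near $(1/3,1/3)$ if $M_0$ is large.

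The curve $R$ is the polygon through $(0,0)$, $(w,v)$ and $(1,1)$. Hence $\mathrm{AUC}=(1+v-w)/2$ and $\mathrm{YI}=\max(v-w,0)$. Also
$$\mathbb EY_2=2^{-d}vw+(1-v)\{w+2^{-d}(1-w)\},$$
and $\mathbb EY_1$ is the same expression with $v=w$. At $(1/3,1/3)$,
$$\frac{\partial\,\mathbb EY_2}{\partial w}=\frac{2-2^{-d}}3,\qquad \frac{\partial\,\mathbb EY_2}{\partial v}=-\frac{1+2^{-d}}3,\qquad \frac{d\,\mathbb EY_1}{dw}=\frac{1-2^{1-d}}3,$$
and none of these is zero. The $L^p$ distance between distribution functions on $[0,1]$ is at least the difference of their means. Lower $w$ by $cn_1^{-1/2}$, or raise $v$ by $cn_2^{-1/2}$, and apply (c). It follows that all the risks are at least $cn_1^{-1/2}$, and that all except $\mathcal R_p(F_{Y_1})$ are at least $cn_2^{-1/2}$.

*Non-parametric lower bounds.* Use Example 1, in which $\Phi=1$ on the support of $\sigma$. For $x$ close to the centre of the cube with $\ell(x)>0$, the simplex $\{y\le x:\ell(y)>0\}$ lies in $\{\zeta=1\}$. By scaling, $\Sigma(x)=c_1\ell(x)^{s+d}$ there, with $c_1>0$.

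Integrate $\sigma$ over a small cylinder with axis $\mathbf 1$ and base in $\{\ell=0\}$. This shows that $\mu$ is at least the image of $c\,l^s\,dl$, for small $l>0$, under $l\mapsto t+c_1l^{s+d}$. Hence, for some $v_0>0$,
$$\mu(dz)\ge c\,(z-t)^{\alpha-1}dz\qquad\text{on }(t,t+v_0].\tag{A.7}$$
It follows that
$$D_\theta(t+v)=\mu\big((t+v-\theta,\,t+v]\big)\ge c\,\theta v^{\alpha-1},\qquad\theta\le v\le v_0 .$$
For $\theta\le v_0/2$ and $p<\infty$ we obtain
$$\|D_\theta\|_p^p\ge c\,\theta^p\int_\theta^{v_0}v^{(\alpha-1)p}\,dv,\qquad \|D_\theta\|_{L^p(\mu)}^p\ge c\,\theta^p\int_\theta^{v_0}v^{(\alpha-1)(p+1)}\,dv .$$
For $p=\infty$ both norms are at least $c\theta^\alpha$.

Choose $\theta=cn_1^{-1/2}$ with $c$ small. The two norms are then at least $c\,r_p(n_1,\alpha+1/p)$ and $c\,r_p(n_1,\alpha+\alpha/p)$ respectively. By Lemma 4 and (c), each risk is at least $c\,r_p(n_1,\gamma)-Cn_1^{-1/2}$, with the relevant $\gamma$. A convex combination with the parametric lower bound removes the negative term. □

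**Proof of Theorem 4.** *Upper bounds.* Let $\epsilon=2^{-d^2}\le d^{-d}$ and $\psi(y)=\sqrt{y+\epsilon}$. The empirical ROC curve is unchanged when $\psi$ is applied to the estimated scores. So Lemma 3 applies, with $e_j$ as before and
$$\Delta=n_1^{-1/2}+\|\psi(F_{n_1})-\psi(F)\|_\infty .$$

For $u\ge0$, use (b) for each $\nu=2^{-k}$, $1\le k\le d^2$, with $\eta=e^{-u}/(2d^2)$. Given $x$, put $V=F_{n_1}(x)+F(x)+\epsilon$. One of these values of $\nu$ satisfies $\nu\le V\le6\nu$. Hence, with probability at least $1-e^{-u}$,
$$|F_{n_1}(x)-F(x)|\le C\{(d^3+u)V/n_1\}^{1/2}\qquad\text{for all }x.$$
Dividing by $\psi(F_{n_1}(x))+\psi(F(x))\ge\sqrt V$ gives $\sqrt{n_1}\,\Delta\le C\sqrt{d^3+u}$ on this event. Thus $\mathbb E(\sqrt{n_1}\Delta)^4\le Cd^6$, and Jensen's inequality gives
$$\mathbb E(\sqrt{n_1}\Delta)^{8/d}\le(Cd^6)^{2/d}\le C.\tag{A.8}$$

Write $\rho(b)=b^{1/d}+\sqrt d\,b^{2/d}$. Theorem 2(iii) gives $im_i\le C\min\{1,\rho(i\Delta)\}$. For $d\ge5$ we have $\rho(i\Delta)\le i^{2/5}\rho(\Delta)$. For $d=3,4$ we have $\min\{1,\rho(i\Delta)\}\le3(i\Delta)^{1/d}\le3i^{1/3}\rho(\Delta)$. In both cases $m_i\le C\rho(\Delta)i^{-3/5}$, so
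$$\|m\|_{p+1}\le\|m\|_2\le C\rho(\Delta)\le C\rho(n_1^{-1/2})(\sqrt{n_1}\Delta)^{2/d}.$$

If $\omega=1$ there is nothing to prove. Otherwise $\omega=\rho(n_1^{-1/2})$. Lemma 3 and (A.8) then bound the risk by $C(\omega^{1+1/p}+n_1^{-1/2}+n_2^{-1/2})$. The middle term can be dropped, because
$$\omega^{1+1/p}\ge\omega^2\ge n_1^{-1/d}\ge n_1^{-1/3}.\tag{A.9}$$
The bounds for AUC and YI follow with $p=1$ and $p=\infty$.

*Lower bounds.* Let $P_1$ be uniform. Let $P_2$ have density $1+\xi$ where the score is below its median, and $1-\xi$ elsewhere. Then $R$ is the polygon with middle vertex $(1/2,(1+\xi)/2)$. Comparing $\xi=0$ with $\xi=cn_2^{-1/2}$ in (c) gives the lower bound $cn_2^{-1/2}$ for all three risks.

For the term in $\omega$ we may assume that $n_1\ge n_0$, a large constant depending only on $\Lambda$. Smaller values are then covered by (A.9) and the monotonicity of the minimax risk in $n_1$. In Examples 2 and 3 we have $\theta\le n_1^{-1/2}\le\theta_0$, so Lemma 4 applies.

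Suppose that for some $b>0$ we find a set $\Omega$ such that
$$t\le S\le t+b\ \text{ and }\ \theta\Phi\ge2b\ \text{ on }\Omega,\qquad m_\Omega:=\int_\Omega\sigma\ge c\,\omega.\tag{A.10}$$
Let $z_0\in[t,t+b]$ be a median of $S$ under the density $\sigma1_\Omega/m_\Omega$. For $z\in[z_0,t+b]$,
$$D_\theta(z)\ge\int_\Omega\sigma\,1\{S\le z\}\ge m_\Omega/2,$$
and this interval has $\mu$-measure at least $m_\Omega/2$. Hence $\|D_\theta\|_{L^p(\mu)}\ge(m_\Omega/2)^{1+1/p}$. By Lemma 4 and (c), the risk is at least $c\,\omega^{1+1/p}-n_1^{-1/2}$, with $p=1$ for AUC and $p=\infty$ for YI. By (A.9), the second term is negligible for large $n_0$. So it remains to establish (A.10) with an absolute constant $c$.

In the coordinates (4), the volume of a simplex gives $\Sigma(x)\le\ell(y)^d/d!\le\{e\,\ell(y)/d\}^d$ when $\ell(y)>0$. For uniform $y$, the variable $\ell(y)$ has a symmetric unimodal density and variance $d/12$. Chebyshev's inequality gives $|\{0<\ell\le\sqrt d\}|\ge1/3$. By unimodality, $|\{0<\ell\le w\sqrt d\}|\ge w/3$ for $0\le w\le1$. Taking $w=\min(1,\sqrt d\,b^{1/d}/e)$, we get
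$$\int\sigma\,1\{\Sigma\le b\}\ge\tfrac1{36}\min(1,\sqrt d\,b^{1/d}).\tag{A.11}$$

In Example 2, $\Phi=1$ on the support of $\sigma$. Take $b=\theta/2$ and $\Omega=\{\sigma>0,\ \Sigma\le b\}$. Since $d\ge3$ and $n_1\ge d^d$,
$$\sqrt d\,b^{1/d}\ge\tfrac12n_1^{-1/(2d)}\ge\omega/4 .$$
So (A.11) gives (A.10).

In Example 3, put $\omega_1=\min(1,\sqrt d\,n_1^{-1/d})$. Since $n_1<d^d$, we have $\omega_1\ge\omega/2$ and $\omega_1\ge d^{-1/2}$. Also $\Phi(x)\ge\prod_ix_i\ge\prod_iy_i$. For $0<\eta\le1/16$ take $b=\theta\eta^d/2$ and
$$\Omega=\Big\{\sigma>0,\ \Sigma\le b,\ \prod_iy_i\ge\eta^d\Big\}.$$
The first two conditions in (A.10) hold. Markov's inequality for $\prod_iy_i^{-1/2}$ gives
$$\Big|\Big\{\prod_iy_i<\eta^d\Big\}\Big|\le(2\sqrt\eta)^d\le14\,\eta^{3/2}d^{-1/2},$$
where we used $d\ge3$. Together with (A.11), this yields $m_\Omega\ge(\eta/72-14\eta^{3/2})\,\omega_1$. A small absolute constant $\eta$ gives (A.10). □

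**Proof of Theorem 5.** Take the density $f_0$ of Example 1, and write $G=F_{Y_1}$ and $\hat G=\hat F_{Y_1}$. By Theorem 1, $G$ is $\alpha$-Hölder. By (A.7), $G(t+r)-G(t)\ge c_2r^\alpha$ for $0<r\le v_0$, with $c_2>0$. Choose $h_0\le v_0$ so that $I=[t-3h,t+3h]\subset[0,1]$ for $h\le h_0$. Let $\mathcal E=\int_I|\hat G-G|$. By Hölder's inequality it suffices to show that $\mathcal E\ge ch^{1+\alpha}$. We may therefore assume $\mathcal E\le h^{1+\alpha}$.

By monotonicity, $\hat G(t+2h)\le G(t+3h)+h^\alpha$ and $\hat G(t-2h)\ge G(t-3h)-h^\alpha$. Hence
$$\hat G(t+2h)-\hat G(t-2h)\le Ch^\alpha .$$
The kernel satisfies $L(x)\le C\int_{x-1}^{x+1}L$ for all $x$. For $|x|\ge1$ this follows from unimodality. For $|x|<1$ it holds because $L$ is bounded and the interval contains $[0,1]$ or $[-1,0]$. Therefore, for almost every $z$ with $|z-t|\le h$,
$$\hat G'(z)\le Ch^{-1}\{\hat G(z+h)-\hat G(z-h)\}\le C_1h^{\alpha-1}.$$

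Let $r=\eta h$ with $\eta\le1/2$. For $z\in[t-r,t]$,
$$G(z+2r)-G(z)\ge c_2r^\alpha,\qquad \hat G(z+2r)-\hat G(z)\le2C_1\eta^{1-\alpha}r^\alpha .$$
Since $\alpha<1$, a small constant $\eta$ makes the second bound at most $c_2r^\alpha/2$. Integrating the difference over $z\in[t-r,t]$ gives $\mathcal E\ge c_2r^{1+\alpha}/2$. □
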